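\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\def\reals{\mathbb{R}}
\def\p{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Efficient Minimax Recovery of Connected Signals\\ by Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In genomics, imaging and sensor networks, the relevant variables of a regression often form a few connected subgraphs of a known graph. Connectivity reduces the number of samples needed to estimate $k$ coefficients out of $n$. On graphs of bounded degree it falls from $k\log(n/k)$ to $k+\log n$. This gain has been realized by combinatorial and non-convex methods, and it has been unclear whether a tractable convex penalty can match them. We construct one. It is an explicit norm with a conic representation of polynomial size, defined through anchored embeddings of the nodes. For Gaussian designs the resulting estimator attains the minimax rate and the optimal sample size for connected signals, up to universal constants, on every connected graph. It needs neither the sparsity nor the noise level. It also attains the known sample bounds for several components and for weighted graphs. In contrast, the standard convex relaxation can require $n^{1/3}$ samples where $O(\log n)$ suffice.
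\end{abstract}

\section{Introduction}
Many high dimensional regression problems come with a graph on the variables, and the non-zero coefficients are expected to be connected in this graph. Large wavelet coefficients form subtrees. Foreground pixels form regions of a lattice. Connected sets are usually far fewer than arbitrary sets of the same size, so fewer samples should be needed.

As an example, consider predicting a clinical outcome from the expression levels of $n$ genes. Suppose that the relevant genes form a connected pathway of size $k$ in an interaction network of bounded degree. The Lasso ignores the network and needs about $k\log(n/k)$ patients. A search over pathways needs about $k+\log n$. One would like to keep the form of the Lasso, a convex loss plus a fixed norm, and still obtain the second figure. The obstacle is that two strong genes may be joined by exponentially many pathways. A norm that rewards connectivity then tends to leave all of these pathways unpenalized at once, and noise enters through them.

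In this paper we give a norm that avoids this obstacle on every graph. Its dual ball consists of the vectors that are certified by an embedding of the nodes into $\ell_1$, with an extra anchor node at the origin. Distances in the embedding are constrained through a kernel that sums over all walks between two nodes. We prove that the certificate of a signal can be extended to absorb Gaussian noise, at a cost proportional to the description length of the support. Recovery guarantees follow by convex geometry.

{\bf Related Work:}\, Methods for structured sparsity are either combinatorial or convex. Model-based compressed sensing \cite{BCDH} and coding complexity regularization \cite{HZM} identify the description length of the support as the governing quantity. The closest result to ours is that of Hegde, Indyk and Schmidt \cite{HIS}, who attain it for weighted graphs by a non-convex iteration built on prize-collecting Steiner forests. Their method runs in nearly linear time and is uniform over signals, and its analysis assumes a nearly isometric design. Convex proposals include the latent group Lasso \cite{JOV}, submodular norms \cite{Bach}, the tightest convex relaxation of a combinatorial penalty \cite{OB}, and path coding on acyclic graphs \cite{MY}. Measurement bounds for the latent group Lasso are stated in terms of the number of active groups \cite{RRN}. When groups overlap, the decompositions that attain the norm can involve many more groups than are needed to cover the support, and Theorem~\ref{thm:fail} shows that the loss can be polynomial. To the best of our knowledge, no tractable convex penalty was known to attain the optimal sample size on all graphs of bounded degree.

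Our proof uses several existing techniques. Qian and Saligrama \cite{QS} control the effect of noise on an anchored convex relaxation of connectivity by constructing an embedding of the nodes as a dual certificate, in a detection problem. Our embeddings are of the kind that are dual to the cut relaxation of the Steiner tree problem. Lemma~\ref{lem:gw} is a version of the moat growing analysis of Goemans and Williamson \cite{GW}, and Lemma~\ref{lem:tree} is a standard uncrossing argument (see \cite{Jain}). The passage from subdifferentials to recovery follows \cite{CRPW,OTH}. The new ingredients are the constraint on the embedding and the extension argument of Lemmas~\ref{lem:ext} and~\ref{lem:prob}.

\section{Problem Formulation}
Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes, and let $x\in\reals^V$ be an unknown signal. We observe
\begin{equation}\label{eq:model}
y=Ax+\xi\in\reals^m .
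\end{equation}
The rows of $A$ are IID ${\cal N}(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$, and $\xi$ is noise. We seek a norm $\Omega$, computable in polynomial time and chosen without seeing the data, for which the square-root estimator \cite{BCW}
\begin{equation}\label{eq:est}
\hat x\in\arg\min_{u\in\reals^V}\ \|y-Au\|+\Omega(u)
\end{equation}
is statistically optimal.

Throughout, $\|\cdot\|$ is the Euclidean norm, $z^2$ is the entrywise square of $z$, and $p(U)=\sum_{v\in U}p_v$. Logarithms are natural. The letter $C$ denotes universal constants.

\subsection{Support Classes \& Complexity}
We call edge weights $w$ {\it admissible} if $w_{ab}\ge1$ and $\sum_{b:\,ab\in E}e^{-w_{ab}}\le1$ for every node $a$. They play the role of code lengths for the steps of a walk. One admissible choice is $w_{ab}=1+\log\max(\deg a,\deg b)$. Fix a parameter $s\in[1,n]$ and put $L=\log(en/s)$. The default is $s=1$.

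\begin{defn}[Coding Complexity]
For a forest $F$ in $G$, let $w(F)$ be its total weight and $J(F)$ its number of trees. The complexity of $S\subseteq V$ is
\[
c(S)=s+\min\{w(F)+J(F)L:\ \text{the nodes of $F$ include $S$}\}.
\]
\end{defn}
This is a weighted form of the graph coding complexity of \cite{HZM}. Note that $|S|+s\le c(S)$. Deleting the edges of weight above $L$ does not change $c$, so we assume that there are none. We write $d$ for the shortest path distance under $w$.

To state optimality on an individual graph we need one more quantity.

\begin{defn}[Local Expansion]
Let $G$ be connected and let $N[S]$ consist of $S$ and its neighbors. For $1\le k\le n$ define
\[
\Delta_k=\max\{|N[S]|/k:\ S\text{ connected},\ |S|=k\},\qquad {\cal H}_k=k\log(2\Delta_k)+\log n .
\]
We denote by ${\cal X}_k$ the class of signals whose support is contained in a connected set of size $k$.
\end{defn}
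On graphs of bounded degree ${\cal H}_k$ has order $k+\log n$. The table lists sample sizes for stable recovery of ${\cal X}_k$ in this case.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Method & Convex & Samples\\ \hline
Lasso & yes & $O(k\log(en/k))$\\
Latent group Lasso (Theorem~\ref{thm:fail}) & yes & can exceed $n^{1/3}$ for $k=O(\log n)$\\
Approximate projections \cite{HIS} & no & $O(k+\log n)$\\
This paper & yes & $O(k+\log n)$\\ \hline
\end{tabular}
\end{center}

\section{Convex Programming}
We first explain why the usual relaxation is inadequate. For a non-decreasing function $\beta$ with values in $(0,\infty]$ and $\beta(1)<\infty$, the latent group Lasso over connected sets $U$ is
\[
\Omega_\beta(x)=\min\Big\{\sum_U\beta(|U|)\|x^U\|:\ x=\sum_Ux^U,\ x^U\text{ supported in }U\Big\}.
\]

\begin{thm}\label{thm:fail}
Let $D\ge1$ satisfy $\beta(2D+1)^2\le2\beta(1)^2$ and $3\cdot2^D-2\le n$. There are a connected graph with $n$ nodes and degrees at most three, and a signal $x\in{\cal X}_{2D+1}$, with the following property. If $m<3\cdot2^D-2$, then almost surely $x$ does not minimize $\Omega_\beta(u)$ subject to $Au=Ax$.
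\end{thm}
The theorem covers the coding weights $\beta(j)^2=j+\log n$. It also covers equal weights on all connected sets of size at most $\log n$. In both cases we may take $D=\lfloor(\log n-1)/2\rfloor$, so more than $n^{1/3}$ samples are needed for large $n$. The failure comes from ties among many shortest paths.

{\bf Walk Kernel:}\, We remove such ties by summing over walks. Let $M_{ab}=e^{-2w_{ab}}$ on edges and $M_{ab}=0$ otherwise. Put
\[
\eps=2^{-24},\qquad K_*=\frac{\eps}{28}\sum_{j\ge0}\frac{M^j}{(j+1)^2}.
\]
Let $K$ be any symmetric matrix with $K_*/2\le K\le K_*$ entrywise. We add an anchor node $o$, write $V_0=V\cup\{o\}$, and set $K(a,o)=K(o,a)=\eps s/n$ and $K(o,o)=s$.

\begin{lem}\label{lem:kernel}
The kernel satisfies
\begin{align}
\textstyle\sum_{u\in V}K(a,u)K(u,b)&\le\eps K(a,b) &&(a,b\in V_0),\label{eq:K1}\\
\textstyle\sum_{b\in V:\,d(a,b)<\infty}K(a,b)e^{d(a,b)}&\le\eps &&(a\in V),\label{eq:K2}\\
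K(a,b)&\ge\tfrac{\eps}{56}\,e^{-4d(a,b)} &&(a,b\in V).\label{eq:K3}
\end{align}
\end{lem}
By (\ref{eq:K1}), all the ways of inserting a node between $a$ and $b$ have small total weight, however distant $a$ and $b$ are. This is the purpose of the factor $(j+1)^{-2}$.

\begin{defn}[Certificate]\label{def:cert}
A certificate for $p\in\reals_+^V$ consists of an embedding $\phi:V_0\to\reals_+^V$ and loads $\alpha_{ab}\ge0$, for distinct $a,b\in V_0$, such that
\begin{gather}
\phi(o)=0,\qquad \phi_v(v)\ge p_v,\qquad \alpha_{ov}=0,\qquad \textstyle\sum_b\alpha_{vb}\le1\qquad(v\in V),\nonumber\\
K(a,b)\,e^{\|\phi(a)-\phi(b)\|_1}\le\alpha_{ab}+\alpha_{ba}\qquad(a\ne b).\label{eq:load}
\end{gather}
Let $P$ be the set of vectors that have a certificate. The {\it embedding norm} is
\[
\Omega(x)=\max_{z\in{\cal B}}\langle z,x\rangle,\qquad {\cal B}=\{z\in\reals^V:\ (z/26)^2\in P\}.
\]
\end{defn}
Placing two nodes far apart creates a load that the two must share, and each node of $V$ can carry one unit. Nodes outside the support of a signal cannot lend their capacity to pairs inside it. Their capacity therefore remains available for the noise.

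\begin{thm}\label{thm:norm}
$\Omega$ is a norm, and ${\cal B}$ is described by $O(n^3)$ linear, convex quadratic and exponential constraints. The objective of (\ref{eq:est}) can be minimized to accuracy $\eta$ in time polynomial in the input size and $\log(1/\eta)$. Moreover,
\begin{equation}\label{eq:mass}
p(S)\le26\,c(S)\qquad\text{for all }p\in P,\ S\subseteq V .
\end{equation}
\end{thm}

\section{Analysis}
Our central result is that the subdifferential of $\Omega$ at any signal is close to a typical Gaussian vector. No condition is placed on the magnitudes of the non-zero coefficients.

\begin{thm}\label{thm:main}
Let $G$ be any graph with admissible weights, let $x$ be supported in $S$, and let $g\sim{\cal N}(0,I)$. Then
\[
\E\,\dist\big(2g,\partial\Omega(x)\big)\le150\sqrt{c(S)} .
\]
\end{thm}

The proof starts from the certificate of a subgradient supported in $S$. It has three steps (see Appendix):
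\begin{enumerate}
\item {\it Reduction to a tree:} We replace the embedding by one into a metric tree. We freeze the positions of $S$ and of $O(|S|+s)$ further nodes.
\item {\it Embedding the noise:} We embed the noise on the other nodes separately. The event that it interferes little with the frozen nodes has probability at least $e^{-6(|S|+s)}$.
\item {\it Extension:} On this event we move each remaining node to a weighted center of the tree. The sum of the two embeddings then certifies signal and noise together.
\end{enumerate}
Gaussian concentration converts the probability bound into a distance bound.

{\bf Weighted Graphs:}\, Theorem~\ref{thm:main} gives exact recovery, stability under arbitrary noise, and a faster rate under independent noise.

\begin{thm}\label{thm:rec}
Fix $x$ supported in $S$ and $t\ge1$. Suppose that $m\ge C\kappa(c(S)+t)$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-t}$, for every $\xi$, every solution of (\ref{eq:est}) satisfies $\|\hat x-x\|\le8\sqrt{\kappa/m}\,\|\xi\|$. In particular $\hat x=x$ if $\xi=0$.
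\item[(b)] If $\xi$ is independent of $A$, then with probability at least $1-2e^{-t}$ every solution satisfies $\|\hat x-x\|\le C\kappa\|\xi\|\sqrt{c(S)+t}\,/m$.
\end{enumerate}
\end{thm}

{\bf Minimax Optimality:}\, When degrees are unbounded, edge weights on $G$ need not give the shortest description of a connected set. We therefore form the embedding norm on an auxiliary graph of degree three and restrict it to $\reals^V$.

\begin{thm}\label{thm:minimax}
For every connected graph $G$ one can construct in polynomial time a norm, with a conic representation of polynomial size, for which the following holds for all $k$ and all $t\ge1$. If $x\in{\cal X}_k$, $m\ge C\kappa({\cal H}_k+t)$, and $\xi\sim{\cal N}(0,\sigma^2I)$ is independent of $A$, then with probability at least $1-3e^{-t}$ the estimator (\ref{eq:est}) satisfies
\[
\|\hat x-x\|^2\le C\kappa^2\sigma^2\,\frac{{\cal H}_k+t}{m}.
\]
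Conversely, let $\Sigma=I$. For every $m$ and every estimator there is an $x\in{\cal X}_k$ at which the squared error is at least $c_0\sigma^2{\cal H}_k/m$ with probability at least $c_0$. Here $c_0>0$ is universal.
\end{thm}
The lower bound shows that an error of order $\sigma$ requires $m$ to be at least of order ${\cal H}_k$. Thus for isotropic designs both the rate and the sample size are optimal on each graph.

\section{Examples}
{\bf Several Components:}\, Let $G$ have maximum degree $\Delta$, and let $S$ have $k$ nodes and $J$ components. With $w\equiv1+\log\Delta$ and $s=1$ we get $c(S)=O(k\log(2\Delta)+J\log n)$. The same norm serves for all $k$ and $J$. This includes lattices, wavelet trees and expanders.

{\bf Weighted Graph Model:}\, In \cite{HIS} edges have positive integer lengths $l_{ab}$, and each node meets at most $\rho$ edges of any one length. A support has $k$ nodes and is spanned by $J$ trees of total length at most $\Lambda$. The weights $w_{ab}=1+\log(\rho\,l_{ab}^2)$ are admissible. With $s=J$, concavity of the logarithm gives
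\[
c(S)=O\big(k\log(2\rho)+k\log(1+\Lambda/k)+J\log(en/J)\big).
\]
This is the sample bound of \cite{HIS}. Theorem~\ref{thm:rec} attains it with a single convex program, for any bounded condition number $\kappa$.

{\bf Scope:}\, Theorem~\ref{thm:rec}(a) also covers signals that are only close to the model, by applying it to the restriction $x_S$ with noise $\xi+A(x-x_S)$. As in \cite{CRPW}, our probabilities refer to a fixed signal, and we do not prove that one draw of $A$ works for all signals at once. We have not optimized the constants or the running time.

\section*{Appendix: Proofs of Theorems}

{\bf Proof of Theorem \ref{thm:fail}:}
\begin{proof}
Take two complete binary trees of depth $D$, with roots $a$ and $b$, and identify corresponding leaves. The resulting node set $Q$ has size $3\cdot2^D-2$. It is covered by $2^D$ shortest paths from $a$ to $b$, each with $2D+1$ nodes. Attach a path at $a$ to reach $n$ nodes. Let $x=e_a+e_b$ and $\beta_*=\beta(2D+1)$.

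The vector $z=\beta_*x/\sqrt2$ satisfies $\|z_U\|\le\beta(|U|)$ for every connected $U$. Hence $\Omega_\beta(x)\ge\langle z,x\rangle=\sqrt2\beta_*$.

If $m<|Q|$, then almost surely some $h$ supported in $Q$ has $Ah=0$ and $h_a+h_b<0$. Decompose $x+th$ by dividing its coordinates at $a,b$ equally among the $2^D$ paths, and giving each other coordinate to one path through that node. This shows
\[
\Omega_\beta(x+th)\le\beta_*\big(\sqrt2+t(h_a+h_b)/\sqrt2+O(t^2)\big),
\]
which is less than $\Omega_\beta(x)$ for small $t>0$.
\end{proof}

{\bf Proof of Lemma \ref{lem:kernel}:}
\begin{proof}
If $i+j=l$, then the larger of $i+1$ and $j+1$ exceeds $(l+1)/2$. Therefore
\[
\sum_{i+j=l}(i+1)^{-2}(j+1)^{-2}\le\frac{8\pi^2}{6}(l+1)^{-2}\le14(l+1)^{-2}.
\]
On $V\times V$ this gives $K^2\le K_*^2\le\eps K_*/2\le\eps K$ entrywise.

The sum $\sum_b(M^j)_{ab}e^{d(a,b)}$ is at most the sum of $e^{-w(\gamma)}$ over the $j$-step walks $\gamma$ from $a$. By admissibility this is at most one, which proves (\ref{eq:K2}). The cases of (\ref{eq:K1}) that involve $o$ follow from (\ref{eq:K2}) and from $n(\eps s/n)^2\le\eps s$.

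A shortest path from $a$ to $b$ has $j\le d(a,b)$ edges, and $(j+1)^{-2}\ge e^{-2j}$. Its contribution to the series proves (\ref{eq:K3}).
\end{proof}

{\bf Proof of Theorem \ref{thm:norm}:}
\begin{proof}
The constraints of Definition~\ref{def:cert}, with $p=(z/26)^2$, are jointly convex in $(z,\phi,\alpha)$. One auxiliary variable for each term $|\phi_v(a)-\phi_v(b)|$ gives the stated description. From (\ref{eq:load}) and (\ref{eq:K3}), for nodes $a$ and edges $ab$,
\begin{equation}\label{eq:len}
\|\phi(a)\|_1\le\log\frac{n}{\eps s}\le17L,\qquad
\|\phi(a)-\phi(b)\|_1\le\log\frac{112}{\eps}+4w_{ab}\le26w_{ab}.
\end{equation}
So ${\cal B}$ is compact, convex and symmetric. By (\ref{eq:K2}), the embedding $\phi(v)=e_v/2$ certifies $p\equiv1/2$ with total load at most $3\eps$ at each node. Hence ${\cal B}$ contains a neighborhood of zero, and $\Omega$ is a norm.

Finite distances are at most $nL$, and the entries of $M^j$ are at most $e^{-j}$. Thus $O(nL)$ terms of the series, evaluated with polynomially many bits, give a valid $K$. The feasible set in $(z,\phi,\alpha)$ is polynomially bounded. It contains a ball of inverse polynomial radius near the certificate just given, and it has an explicit separation oracle. The ellipsoid method \cite{GLS} therefore evaluates $\Omega$, and minimizes (\ref{eq:est}), in the stated time.

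For (\ref{eq:mass}), take an optimal forest for $S$ and join one node of each tree to $o$. For $v\in S$, the value $\phi_v(v)$ is at most the total variation of $\phi_v$ over the edges of the resulting tree. Sum over $v$ and use (\ref{eq:len}).
\end{proof}

To prove Theorem~\ref{thm:main} we need four lemmas. A {\it moat system} is a family of numbers $\pi_{U,v}\ge0$ indexed by $v\in U\subseteq V$. We call $v$ the owner of the moat $(U,v)$. The system {\it pays} $p$ if $\sum_U\pi_{U,v}=p_v$ for all $v$. Its pseudometric on $V_0$ is
\[
\delta_\pi(a,b)=\sum_{U,v}\pi_{U,v}\,|\mathbf 1_U(a)-\mathbf 1_U(b)|.
\]
Its embedding $\psi_v(a)=\sum_{U\ni a}\pi_{U,v}$ satisfies $\psi(o)=0$, $\psi_v(v)=p_v$ and $\|\psi(a)-\psi(b)\|_1\le\delta_\pi(a,b)$.

\begin{lem}\label{lem:tree}
Let $(\phi,\alpha)$ certify $p$. There are a finite metric tree $({\cal T},\delta)$, whose edges are real intervals, points $t_a\in{\cal T}$ for $a\in V_0$, and a 1-Lipschitz map $\Phi:{\cal T}\to(\reals_+^V,\|\cdot\|_1)$ such that
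\[
\Phi(t_o)=0,\qquad\Phi_v(t_v)=p_v,\qquad\delta(t_a,t_b)\le\|\phi(a)-\phi(b)\|_1 .
\]
\end{lem}
\begin{proof}
The level sets $\{a:\phi_v(a)>r\}$ for $0\le r<p_v$, with owner $v$, define a moat system that pays $p$ and has $\delta_\pi(a,b)\le\|\phi(a)-\phi(b)\|_1$. The systems with these two properties form a compact set. Choose one that minimizes $\sum_{a,b\in V_0}\delta_\pi(a,b)$.

Suppose that $(U,v)$ and $(U',v')$ have positive weight, and that $U,U'$ intersect without being nested. Move a small equal amount of weight from them to two other moats, as follows.
\begin{itemize}
\item If $v\in U'$, use $(U\cap U',v)$ and $(U\cup U',v')$. The case $v'\in U$ is symmetric.
\item Otherwise, use $(U\setminus U',v)$ and $(U'\setminus U,v')$.
\end{itemize}
Payments are unchanged and no distance increases. In the first case the distances between $U\setminus U'$ and $U'\setminus U$ decrease. In the second case the distances between $U\cap U'$ and $o$ decrease. This contradicts minimality, so any two sets of positive weight are nested or disjoint.

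Make these sets the vertices of a tree with an additional root $t_o$. Join $U$ to its smallest proper superset, or to the root if there is none, by an edge made of one segment of length $\pi_{U,v}$ for each owner $v$. Let $t_a$ be the smallest set containing $a$, or the root if there is none. Then $\delta(t_a,t_b)=\delta_\pi(a,b)$. Define $\Phi_v(t)$ as the length owned by $v$ on the path from $t_o$ to $t$.
\end{proof}

From now on we fix $p\in P$, its loads $\alpha$, and such a tree. For $S'\subseteq V$ we write $B=S'\cup\{o\}$ and $I=V\setminus S'$. For $u\in I$ and $a\in B$, let ${\cal W}(u,a)$ be the set of sequences
\[
\gamma=(u_1,\dots,u_j,a),\qquad j\ge1,\quad u_1=u,\quad u_1,\dots,u_j\in I .
\]
We call them walks and write $|\gamma|=j$. Consecutive nodes need not be distinct or adjacent in $G$. For a kernel $W$, we write $W(\gamma)$ for its product over the $j$ steps.

\begin{lem}\label{lem:ext}
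Suppose that a moat system pays $q$, and that its pseudometric $\zeta$ satisfies $\zeta\le d$ on $V\times V$ and $\zeta=0$ on $B\times B$. Put
\[
W=2Ke^{\zeta}\ \text{(entrywise)},\qquad\Gamma(u,a)=\sum_{\gamma\in{\cal W}(u,a)}W(\gamma),\qquad
Z_u=\sum_{a,b\in B}\Gamma(u,a)\Gamma(u,b)e^{\delta(t_a,t_b)} .
\]
If $Z_u\le1/2$ for all $u\in I$, then $p+q\in P$.
\end{lem}
\begin{proof}
By (\ref{eq:K2}) the row sums of $W$ on $V\times V$ are at most $2\eps$, so $\Gamma$ is finite. Define functions on ${\cal T}$ by
\[
f_a(t)=e^{\delta(t,t_a)}\quad(a\in B),\qquad f_u=\sum_{a\in B}\Gamma(u,a)f_a\quad(u\in I).
\]
Separating the first step of a walk gives
\begin{equation}\label{eq:harm}
f_u=\sum_{v\in V_0}W(u,v)f_v\qquad(u\in I).
\end{equation}
Let $\mu_v$ be the minimum of $f_v$, attained at $\tau_v$. It is positive because $\Gamma(u,o)>0$ for $u\in I$. For $a\in B$ we have $\tau_a=t_a$ and $\mu_a=1$. We claim that
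\begin{equation}\label{eq:half}
f_v(t)\ge\tfrac12\mu_ve^{\delta(t,\tau_v)}\qquad(v\in V_0,\ t\in{\cal T}).
\end{equation}
Only $v\in I$ and $t\ne\tau_v$ need proof. Let $\mu^+$ be the contribution to $f_v(\tau_v)$ of those $a$ for which $t_a$ lies in the same component of ${\cal T}\setminus\{\tau_v\}$ as $t$. The derivative of $f_v$ at $\tau_v$ toward $t$ is $\mu_v-2\mu^+$, and it is non-negative. So the other points contribute at least $\mu_v/2$. Each of them has $\delta(t,t_a)=\delta(t,\tau_v)+\delta(\tau_v,t_a)$, which proves (\ref{eq:half}).

For $u\in I$, inequality (\ref{eq:half}) gives
\[
Z_u=\sum_{a\in B}\Gamma(u,a)f_u(t_a)\ge\tfrac12\mu_u\sum_{a\in B}\Gamma(u,a)e^{\delta(t_a,\tau_u)}=\tfrac12\mu_u^2 .
\]
Hence $\mu_u\le1$.

Let $\psi$ be the embedding of the moat system, and put $\phi'(v)=\Phi(\tau_v)+\psi(v)$. Then $\phi'(o)=0$ and $\|\phi'(u)-\phi'(v)\|_1\le\delta(\tau_u,\tau_v)+\zeta(u,v)$. We use this lemma, and state its conclusion, under the standing convention that $S'$ contains the support of $p$. Since the nodes of $S'$ have not moved, $\phi'_v(v)\ge p_v+q_v$ for all $v\in V$.

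It remains to assign loads. Pairs inside $B$ keep their old loads, which suffice because their distances have not increased. For every other pair, discard the old loads and give the whole new load to the endpoint with smaller $\mu$. Break ties in favor of an endpoint in $I$. Since $\mu_u\le1$ on $I$, the nodes of $B$ receive nothing new. By (\ref{eq:half}) and (\ref{eq:harm}), a node $u\in I$ receives at most
\[
\sum_{v:\,\mu_v\ge\mu_u}\tfrac12W(u,v)e^{\delta(\tau_u,\tau_v)}
\le\frac1{\mu_u}\sum_{v\in V_0}W(u,v)f_v(\tau_u)=1 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:gw}
For every $q\in\reals_+^V$ there are a moat system paying $q$, with pseudometric $\zeta\le d$ on $V\times V$, and a partition of $V$ into clusters, with the following property. Any two nodes $v,v'$ of a cluster, possibly equal, lie in a tree $T$ of $G$ inside that cluster such that
\[
\max\{\zeta(v,o),\ \zeta(v',o),\ d(v,v')/2\}\le3q(T)-w(T).
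\]
\end{lem}
\begin{proof}
We run the growth process of \cite{GW}. Start with singleton clusters and give each node $u$ the budget $q_u$. A cluster $U$ is active while it contains a node $u$ with unspent budget. It then increases $\pi_{U,u}$ at unit rate for one such node, at the expense of that budget. When an edge $ab$ between two clusters reaches $\zeta(a,b)=w_{ab}$, select it and merge the clusters. Stop when all budgets are spent.

The system pays $q$. We have $\zeta\le w$ on edges, and hence $\zeta\le d$. At all times the selected edges form a spanning tree of each cluster. The partition in the statement is the final one.

Call a subtree of selected edges closed if it contains the owner of every moat of positive weight that meets it. The spanning tree of a final cluster is closed. Let $T$ be a minimal closed subtree containing $v$ and $v'$, and let $Y$ be the total weight of the moats that meet $T$. Then
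\[
\zeta(v,o),\ \zeta(v',o)\le Y\le q(T).
\]

Fix a time, and consider an inactive cluster $U$ that meets $T$ but contains neither $v$ nor $v'$. All budgets in $U$ are spent, so every moat ever owned by a node of $U$ is contained in $U$. If only one edge of $T$ left $U$, then $T\setminus U$ would be a smaller closed subtree. So at least two edges of $T$ leave $U$.

Contracting the current clusters in $T$ therefore gives a tree with at most two inactive leaves. In such a tree, the degrees of the active vertices sum to at most twice their number. Integrating over time gives $w(T)\le2Y$. Thus $d(v,v')\le2Y$ and $Y\le3q(T)-w(T)$.
\end{proof}

For $u\in V$ define
\[
R_u(B)=\sum_{a,b\in B}K(a,u)K(u,b)e^{\delta(t_a,t_b)} .
\]

\begin{lem}\label{lem:prob}
Suppose that $S'$ contains the support of $p$ and that $R_u(B)\le2^{-22}$ for all $u\in I$. Let $q_v=(g_v/13)^2$ on $I$, with $g_v$ IID standard normal, and let $q_v=0$ on $S'$. Then
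\[
\p(p+q\in P)\ge2^{-|S'|}\exp\Big(-2^{22}\sum_{u\in I}R_u(B)\Big).
\]
\end{lem}
\begin{proof}
{\it Noise near a set.} For $D\subseteq V$, let $X(D)$ be the maximum of $\sum_i(3q(T_i)-w(T_i))$ over families of node-disjoint trees of $G$, each meeting $D$. The empty family is allowed. Then $X(D)$ is non-decreasing in $q$.

A tree with $j$ edges that contains $v$ is determined by a tour from $v$ with $2j$ steps and weight $2w(T)$. By admissibility, $e^{-2w(T)}$ sums to at most one over these trees. Also $w(T)\ge j$, and $\E e^{60q_v}\le(1-120/169)^{-1/2}<2$. Hence
\begin{equation}\label{eq:trees}
\sum_{T\ni v,\ j\text{ edges}}\E\,e^{20(3q(T)-w(T))}\le2(2e^{-18})^j .
\end{equation}
The sum over $j\ge0$ is at most $3$. Disjoint trees carry independent noise and can be indexed by distinct nodes of $D$. Therefore
\begin{equation}\label{eq:mgf}
\E\,e^{20X(D)}\le4^{|D|}.
\end{equation}
For $a\in S'$ the one-node tree has value zero. Markov's inequality and (\ref{eq:trees}), summed over $j\ge1$, give $\p(X(\{a\})=0)\ge1/2$.

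{\it Bounding the walks.} Take the moat system of Lemma~\ref{lem:gw}, and suppose that $X(\{a\})=0$ for all $a\in S'$. That lemma gives $\zeta(a,o)=0$ for these nodes, so $\zeta=0$ on $B\times B$. We claim that
\begin{equation}\label{eq:major}
\Gamma(u,a)\le\bar\Gamma(u,a):=\sum_{\gamma\in{\cal W}(u,a)}256^{|\gamma|}K(\gamma)e^{10X(\gamma)},
\end{equation}
where $X(\gamma)$ refers to the set of nodes of $\gamma$ in $I$.

Given a walk in ${\cal W}(u,a)$, let $v_1=u$. Let $v_1'$ be its last visit to the cluster of $v_1$ before the final step. Let $v_2$ be the next node, and continue in this way until the step from some $v_l'$ to $a$. The nodes $v_1,\dots,v_l$ lie in distinct clusters.

Fix these nodes and sum over the portions from $v_i$ to $v_i'$. The row sums of $W$ on $V\times V$ are at most $2\eps$. So the portions have total weight at most $2$ if $v_i=v_i'$. Otherwise, by (\ref{eq:K3}), their total weight is at most
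\[
4\eps\le224\,K(v_i,v_i')e^{4d(v_i,v_i')}.
\]
With $v_{l+1}=a$, each connecting step has weight at most $2K(v_i',v_{i+1})e^{\zeta(v_i',o)+\zeta(v_{i+1},o)}$.

Let $\gamma$ be the walk $(v_1,v_1',\dots,v_l,v_l',a)$, with $v_i'$ omitted when it equals $v_i$. Given the clusters, $\gamma$ determines all the pairs $(v_i,v_i')$. The constant factors multiply to at most $256^{|\gamma|}$. The trees $T_i$ that Lemma~\ref{lem:gw} provides for these pairs are disjoint. So the exponents add up to at most
\[
\sum_i\big(\zeta(v_i,o)+\zeta(v_i',o)+4d(v_i,v_i')\big)\le10\sum_i\big(3q(T_i)-w(T_i)\big)\le10X(\gamma).
\]
This proves (\ref{eq:major}).

{\it The probability.} For every $q$, define $\bar Z_u$ as $Z_u$ with $\bar\Gamma$ in place of $\Gamma$. By Cauchy--Schwarz and (\ref{eq:mgf}), $\E e^{10X(\gamma)+10X(\gamma')}\le2^{|\gamma|+|\gamma'|}$. By (\ref{eq:K1}),
\[
\sum_{\gamma\in{\cal W}(u,a)}512^{|\gamma|}K(\gamma)\le\sum_{j\ge1}512^j\eps^{j-1}K(u,a)\le2^{10}K(u,a).
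\]
Hence $\E\bar Z_u\le2^{20}R_u(B)$, and $\p(\bar Z_u>1/2)\le2^{21}R_u(B)\le1/2$.

The events $\{X(\{a\})=0\}$ for $a\in S'$ and $\{\bar Z_u\le1/2\}$ for $u\in I$ are decreasing in the independent variables $q_v$. By Harris's inequality \cite{Harris}, the probability of their intersection is at least the product of their probabilities. On the intersection, Lemma~\ref{lem:ext} gives $p+q\in P$. Finally, use $1-r\ge e^{-2r}$ for $0\le r\le1/2$.
\end{proof}

{\bf Proof of Theorem \ref{thm:main}:}
\begin{proof}
Let $k=|S|$. Recall that $\partial\Omega(x)=\{z\in{\cal B}:\langle z,x\rangle=\Omega(x)\}$. Setting coordinates to zero preserves ${\cal B}$, so there is a subgradient $z^0$ supported in $S$. Put $p=(z^0/26)^2$. By (\ref{eq:mass}), $\|z^0\|\le26\sqrt{26c(S)}$.

Apply Lemma~\ref{lem:tree} to $p$. For every $B=S'\cup\{o\}$, inequalities (\ref{eq:K1}) and (\ref{eq:load}) give
\begin{equation}\label{eq:sumR}
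\sum_{u\in V}R_u(B)\le\eps\sum_{a,b\in B}K(a,b)e^{\delta(t_a,t_b)}\le\eps(3|S'|+s).
\end{equation}
Here the pairs $a\ne b$ contribute at most $2|S'|$ to the middle sum, and the diagonal contributes at most $|S'|+s$.

Start with $S'=S$. While some $u\in V\setminus S'$ has $R_u(B)>2^{-22}$, add it to $S'$. Suppose that $N$ nodes are added in all. Since $R_u(B)$ increases with $B$, applying (\ref{eq:sumR}) to the final set gives
\[
2^{-22}N\le2^{-24}(3k+3N+s).
\]
Thus $|S'|\le4k+s$. The set $S'$ does not depend on $g$.

By Lemma~\ref{lem:prob} and (\ref{eq:sumR}), the closed set ${\cal K}=\{h\in\reals^I:\ p+(h/13)^2\in P\}$ has standard Gaussian measure at least
\[
2^{-|S'|}e^{-(3|S'|+s)/4}\ge e^{-6(k+s)} .
\]
The function $f=\dist(\cdot,{\cal K})$ is 1-Lipschitz, so Gaussian concentration gives $\p(f(g_I)=0)\le e^{-(\E f(g_I))^2/2}$. Hence $\E f(g_I)\le\sqrt{12(k+s)}$.

For $h\in{\cal K}$, the vectors $z^0$ and $h$ have disjoint supports. So $z^0+2h$ belongs to ${\cal B}$, and therefore to $\partial\Omega(x)$. Since $k+s\le c(S)$,
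\[
\E\dist(2g,\partial\Omega(x))\le\|z^0\|+2\sqrt{|S'|}+2\sqrt{12(k+s)}\le150\sqrt{c(S)} .\qedhere
\]
\end{proof}

{\bf Proof of Theorem \ref{thm:rec}:}
\begin{proof}
We use only the conclusion of Theorem~\ref{thm:main}. Put
\[
D(g)=\dist(2g,\partial\Omega(x)),\qquad\ell(h)=\max_{z\in\partial\Omega(x)}\langle z,h\rangle .
\]
Let $r=150\sqrt{c(S)}+2\sqrt{2t}$ and $R=\frac18\sqrt{m/\kappa}$. The assumption on $m$ ensures that $r\le R$.

The function $D$ is convex and 2-Lipschitz. By Jensen's inequality, both $D(0)$ and $\E D(g)$ for $g\sim{\cal N}(0,\Sigma)$ are at most $150\sqrt{c(S)}$. For all $g$ and $h$,
\begin{equation}\label{eq:ell}
2\langle g,h\rangle\le\ell(h)+D(g)\|h\|,\qquad\ell(h)\ge-r\|h\| .
\end{equation}

Gordon's theorem \cite{Gordon} states the following. For a standard Gaussian $m\times n$ matrix $A_0$, a standard Gaussian vector $g_0$, and a set $Q$ of unit vectors, with probability at least $1-e^{-t}$,
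\[
\inf_{v\in Q}\|A_0v\|\ge\sqrt{m-1}-\E\sup_{v\in Q}\langle g_0,v\rangle-\sqrt{2t}.
\]
Let ${\cal C}=\{h:\ell(h)\le R\|h\|\}$, and let $Q$ consist of the unit vectors in $\Sigma^{1/2}{\cal C}$. By (\ref{eq:ell}) the expected supremum is at most $\sqrt\kappa(R+r)/2\le\sqrt m/8$. Also $\sqrt{2t}\le\sqrt m/16$. So with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:re}
\|Ah\|\ge4R\|h\|\qquad(h\in{\cal C}).
\end{equation}
For $h=\hat x-x$, optimality in (\ref{eq:est}) gives
\begin{equation}\label{eq:opt}
\|\xi-Ah\|+\ell(h)\le\|\xi\| .
\end{equation}

(a) If $h\notin{\cal C}$, then (\ref{eq:opt}) gives $R\|h\|\le\|\xi\|$. If $h\in{\cal C}$, then (\ref{eq:ell})--(\ref{eq:opt}) give $(4R-r)\|h\|\le2\|\xi\|$. In both cases $\|h\|\le\|\xi\|/R$.

(b) Condition on $\xi$. By (a) we may assume $\xi\ne0$. Then $g=A^\top\xi/\|\xi\|$ has law ${\cal N}(0,\Sigma)$, and $D(g)\le r$ with probability at least $1-e^{-t}$. Since $\|\xi-Ah\|\ge\|\xi\|-\langle g,h\rangle$, inequality (\ref{eq:opt}) yields $\ell(h)\le\langle g,h\rangle$. Together with (\ref{eq:ell}) this gives
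\[
-r\|h\|\le\ell(h)\le\langle g,h\rangle\le r\|h\| .
\]
In particular $h\in{\cal C}$. Squaring $\|\xi-Ah\|\le\|\xi\|-\ell(h)$ and using (\ref{eq:re}), we obtain
\[
16R^2\|h\|^2\le2\|\xi\|\big(\langle g,h\rangle-\ell(h)\big)+\ell(h)^2\le4r\|\xi\|\|h\|+r^2\|h\|^2 .
\]
Hence $\|h\|\le4r\|\xi\|/(15R^2)\le18\kappa r\|\xi\|/m$.
\end{proof}

{\bf Proof of Theorem \ref{thm:minimax}:}
\begin{proof}
{\it Upper bound.} Take the graph $G'$ of Lemma~\ref{lem:aux} below, with $w\equiv2$ and $s=1$. Every connected $k$-set of $G$ has complexity at most $C{\cal H}_k$ in $G'$. Restrict the embedding norm of $G'$ to vectors supported in $V$. The projection of a subgradient onto $\reals^V$ is a subgradient of the restriction. So the bound of Theorem~\ref{thm:main} holds for the restricted norm, with $C{\cal H}_k$ in place of $c(S)$. The proof of Theorem~\ref{thm:rec}(b) now applies. Finally, $\|\xi\|\le2\sigma\sqrt m$ with probability at least $1-e^{-m/2}\ge1-e^{-t}$.

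{\it Lower bound.} The Kullback--Leibler divergence between the laws of $(A,y)$ under $x$ and $x'$ is $m\|x-x'\|^2/(2\sigma^2)$. The standard packing argument for sparse regression (see \cite{RWY}) therefore gives the following. Over $j$-sparse vectors in dimension $N\ge j$, every estimator has, at some vector, squared error at least $c_1\sigma^2j\log(eN/j)/m$ with probability at least $c_1$, for a universal $c_1>0$.

The class ${\cal X}_k$ contains such models with $(j,N)=(k,k)$ and $(j,N)=(1,n)$. These suffice if $k=1$ or $\Delta_k\le5$. Otherwise let $j=\lfloor k/2\rfloor$, and let $S$ attain $\Delta_k$. A tour of a spanning tree of $S$ lists $2k-1$ nodes, so $S$ is covered by five connected sets of size at most $j$. One of them, $S_1$, has $|N[S_1]|\ge k\Delta_k/5$. Every $j$-sparse vector on $N[S_1]$ belongs to ${\cal X}_k$. The largest of the three bounds has order $\sigma^2{\cal H}_k/m$.
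\end{proof}

\begin{lem}\label{lem:aux}
From a connected graph $G$ one can construct in polynomial time a graph $G'$ with $O(n^2)$ nodes, including $V$, and degrees at most three, with the following property. For all $k$, every connected $k$-set of $G$ lies in a tree of $G'$ with at most $Ck\log(2\Delta_k)$ nodes.
\end{lem}
\begin{proof}
{\it Construction.} Process the nodes in order of non-increasing degree. Make $u$ a center if $N[u]$ is disjoint from $N[a]$ for all earlier centers $a$. Otherwise assign $u$ to an earlier center $a$ for which $N[u]$ meets $N[a]$. The cell $V_a$ consists of $a$ and the nodes assigned to it. Its nodes are within two hops of $a$ and have degree at most $\deg a$.

Put $D_a=\max(|N[a]|,|V_a|)\ge2$. The cell $V_a$ is adjacent to at most $D_a^2$ other cells. An adjacent pair of cells $V_a,V_b$ has class $\lfloor\log_2\min(D_a,D_b)\rfloor\ge1$.

For each cell create a path with positions $0,\dots,\lfloor\log_2n\rfloor$. At position $0$ attach a balanced binary tree whose leaves are the nodes of the cell. At position $i\ge1$ attach a balanced binary tree with one leaf for each pair of class $i$ that contains the cell, if there are any. Join the two leaves of each pair by an edge. This is $G'$.

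{\it Counting.} A connected set $U$ of $G$ with $|U|\ge k$ is covered by at most $3|U|/k$ connected $k$-sets, by cutting a tour into pieces. So $|N[U]|\le3\Delta_k|U|$.

Let $S$ be a connected $k$-set. Consider the cells that meet $S$ and the cells adjacent to these. They lie within nine hops of $S$, as do the neighborhoods of their centers. The cells are disjoint, and so are these neighborhoods. Hence their values $D_a$ sum to at most
\[
Q=2(3\Delta_k)^9k .
\]
Choose a spanning tree on the cells that meet $S$, and let $j_i$ be its number of pairs of class $i$. Then $\sum_{i\ge1}j_i\le k$. The pairs of class $i$ form a forest on cells with $D_a\ge2^i$, so $j_i\le Q2^{-i}$. Counting each pair at its cell of smaller $D_a$ shows that at most $2^{i+1}Q$ pairs of class $i$ contain a cell that meets $S$. Put $j_0=k$.

In a balanced binary tree with $N$ leaves, $j\ge1$ marked leaves have $O(j\log(2N/j))$ ancestors. By concavity the same holds for a family of trees, with $N$ and $j$ the totals. Mark the nodes of $S$ and the leaves of the chosen pairs, and connect each of them to position $0$ of its cell. Together with the edges of the chosen pairs, this gives a connected subgraph of $G'$ of size at most
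\[
C\sum_{i\ge0}j_i\big(i+\log(2Q/j_i)\big),
\]
where terms with $j_i=0$ are omitted.

The inequality $j\log(r/j)\le r$, with $r=k2^{-i}$, gives
\[
j_i\log(2Q/j_i)\le j_i\big(i+\log(2Q/k)\big)+k2^{-i}.
\]
With $i_0=\lceil\log_2(Q/k)\rceil$ we also have
\[
\sum_ii\,j_i\le ki_0+\sum_{i>i_0}(i-i_0)Q2^{-i}\le k(i_0+2).
\]
The size is therefore $O(k\log(2Q/k))=O(k\log(2\Delta_k))$.
\end{proof}

\end{document}
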